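# Stochastic Search in a Forest with an Arbitrary Utility Function

Claude

*Autonomous unpublished manuscript*

Priority policies are known to be optimal for stochastic search in an out-forest when utility is linear or exponential. We show that, if each attempt has a known positive cost, they yield near-optimal policies for all utility functions at once. For $0<\varepsilon<1$, one policy, assembled from priority policies in polynomially many real operations, has a total cost $T$ with $\mathbb P(T>Kt)\le(1+\varepsilon)\mathbb P(T'>t)$ for every $t$ and for the total cost $T'$ of every other policy, where $K=O(1+\log(1/\varepsilon))$. A single priority policy stochastically minimizes the total cost up to an additive term, which is at most the cost of one tree. We also approximate any given moment of the cost, within a constant factor in norm, when the search must collect a quota.

*Key words:* stochastic search; branching bandit; index policy; expected utility; stochastic dominance; approximation algorithm
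*MSC2000 subject classification:* Primary: 90B40, 90B36; secondary: 90C40, 68W25

---

**1. Introduction.** Denardo et al. [7] modeled the management of a research and development project as a stochastic search in an out-forest. Sethuraman and Tsitsiklis [13] studied a more general version, in which an attempt can release any random set of successors, and proved that some priority policy is optimal. Both papers treat linear and exponential utility functions, and the optimal order depends on the utility function.

These results do not apply to a searcher who faces a budget limit, whose risk aversion varies with the amount spent, or who does not know her utility function. In this paper we remove the restriction on the utility function. We work with the forests and transition laws of [13], and assume that every attempt has a known positive cost. Writing $T_\psi$ for the total cost of a policy $\psi$, we prove the following.

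(a) For $0<\varepsilon<1$, there is one policy $\varphi$, which switches among a short list of precomputed priority orders, such that
$$\mathbb E\,g(T_\varphi/K)\le(1+\varepsilon)\,\mathbb E\,g(T_\psi)$$
for every policy $\psi$ and every nonnegative nondecreasing disutility function $g$. Here $K=O(1+\log(1/\varepsilon))$ does not depend on the forest. The orders are found with polynomially many arithmetic operations and exponentials (Theorem 3.1 and §4).

(b) There is one priority policy $\varphi^*$ such that $T_{\varphi^*}-\Delta$ is stochastically smaller than $T_\psi$ for every $\psi$. The number $\Delta$ is at most the total cost of the most expensive tree, however many trees there are (Theorem 3.2).

(c) Suppose that attempts have random nonnegative integer yields, and that the search must collect a quota. Then, for each $\nu\ge1$, priority orders give a policy whose cost has $L_\nu$ norm within an absolute constant of the optimum (Theorem 5.1).

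Unlike the theorem of [13], these statements do not assert exact optimality, and we show that some loss is necessary. The factor $K$ cannot be less than $3/2$, no single priority policy achieves (a), and $\Delta$ cannot be improved for deterministic policies. We have not optimized the constants.

If neither the form of the policy nor its computation mattered, (a) would follow from the doubling method [3], applied to exact solutions of the problem with a fixed budget. That problem, however, is a knapsack problem even when no edge has a successor. Our main step is to solve it approximately, with a small *relative* error in the failure probability, by a searcher who starts out very risk averse, repeatedly halves her risk aversion, and ends up risk seeking.

Exact index results for branching search concern linear or exponential criteria [4, 7, 11, 13, 16], as do those for risk-sensitive bandits [6]. Approximations for hard budgets are known for independent items [8] and for Markovian bandits without branching [12]. Al-Thani et al. [1] approximate all moments of a covering cost simultaneously, with a factor that grows with the moment. They assume adaptive submodularity, which fails when one attempt unlocks another. We know of no earlier guarantee for a general utility function in a randomly branching forest.

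Section 2 sets up the model, and §3 proves (a) and (b). Computation is the subject of §4, and §5 treats quotas and random costs.

**2. The model.** The search takes place on an out-forest with a set $E$ of $m\ge1$ edges. We write $A(e)$ for the set of immediate successors of $e$, and call $e$ a *stem* if it has no predecessor. A *tree* is a stem together with all of its successors. A *state* is a set $S$ of edges, none of which precedes another; its members are *available*. Initially, the stems are available.

At each stage, the searcher attempts an available edge $e$ and pays a known cost $c_e>0$. With probability $\pi_e$, the attempt is a *hit*, and the search ends. With probability $p_e(X)$, where $X\subseteq A(e)$, the attempt releases $X$, and the state becomes
$$S_{e,X}=(S\setminus\{e\})\cup X.$$
These probabilities sum to one, and different edges have independent outcomes. The search also ends if the state becomes empty. We put $c(B)=\sum_{e\in B}c_e$ and $c_{\min}=\min_e c_e$, and let $\rho$ be the smallest positive number among the $\pi_e$ and $p_e(X)$.

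A *policy* chooses attempts on the basis of the history until the search ends. A *priority policy* always attempts the first available edge in a fixed order. A *partial policy* may also stop early, and we say that it *misses* if it makes no hit. A randomized policy is a mixture of deterministic ones, so in our proofs the competing policy $\psi$ can be taken to be deterministic. We define $\delta(S,t)$ as the smallest probability of a miss among partial policies that start from $S$ and never spend more than $t$.

We draw the outcomes of all edges in advance, so that several policies can be run on the same outcomes. Two observations will be used repeatedly.

First, run deterministic partial policies $\varphi$ and $\psi$ from the same state. Condition on a history $h$ of $\varphi$ that contains no hit and ends in state $S_h$. The edges outside $h$ keep their independent laws. The attempts that $\psi$ makes on those edges form a partial policy from $S_h$, which we call the *residual* of $\psi$. Indeed, each such edge either belongs to $S_h$ or is released by an earlier attempt of the residual. If $\psi$ never spends more than $t$, it follows that
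$$\mathbb P(\psi\text{ misses}\mid h)\ge\delta(S_h,t). \tag{1}$$

Second, let $Z_t$ be the event that the outcomes contain no reachable hit and that the reachable edges cost at most $t$ in total. This event does not depend on the policy. Let $\psi^t$ be the policy $\psi$, stopped before the first attempt that would take its spending above $t$. Then
$$Z_t\subseteq\{\psi^t\text{ misses}\},\qquad \{T_\psi>t\}=\{\psi^t\text{ misses}\}\setminus Z_t. \tag{2}$$

**2.1. Relation to the model of Sethuraman and Tsitsiklis.** In [13], an attempt earns a random reward with mean $R_e$. Suppose that utility is linear, and that $R_e<0$ whenever $\pi_e=0$, as in the basic model of [7]. For large $r$, the numbers $c_e=r\pi_e-R_e$ are positive. The probability of an eventual hit is the same for all policies, so the problem of [13] is equivalent to minimizing $\mathbb E\,T_\psi$.

For other utility functions, known costs are a real restriction, which we revisit in §5. They still allow a prize that may be declined, or an option to quit. Either can be represented by an edge with $\pi_e=1$ whose cost is the shortfall from the best prize, the best prize itself being a hit. The total cost is then the shortfall of the net reward from the best prize.

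**3. Main results.** The argument has three ingredients. The first is a formula for the optimal value under an exponential utility function. The second compares an arbitrary policy with one whose risk aversion decreases over time; it works by charging each policy only for the edges that the other does not attempt. The third turns guarantees for fixed budgets into one guarantee for all budgets.

**3.1. Exponential utilities.** Fix a real number $\lambda$. Let $\beta_e=\exp(\lambda c_e)$ and $d_e=(\beta_e-1)/\lambda$, with $d_e=c_e$ if $\lambda=0$. In every case $d_e>0$. Starting from the leaves, define, for $x,y\ge0$,
$$a_e(x)=\beta_e\sum_X p_e(X)\prod_{f\in X}w_f(x),\qquad H_e(y)=d_e+\int_0^y\big(a_e(x)-1\big)\,dx,$$
$$\gamma_e=\inf\{y\ge0:H_e(y)\le0\},\qquad w_e(x)=\begin{cases}1,&x<\gamma_e,\\ a_e(x),&x\ge\gamma_e,\end{cases}$$
where $\inf\varnothing=\infty$. Given a threshold $M\in(0,\infty)$, let
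$$J(S)=\int_0^M\prod_{f\in S}w_f(x)\,dx.$$
The *rule* with parameters $(\lambda,M)$ attempts an available edge with the smallest $\gamma_e$, breaking ties in a fixed order. It *retires* when no available edge has $\gamma_e<M$.

The next lemma is a version of the known index theorem [7, 13], in the product form of Whittle [15] and Keller and Oldale [11]. We include a proof because we need it for $\beta_e>1$.

**Lemma 3.1.** *The function $J$ takes values in $[0,M]$, does not increase when $S$ is enlarged, and equals $M$ when the rule retires. For every $e\in S$,*
$$J(S)\le d_e+\beta_e\sum_Xp_e(X)J(S_{e,X}),$$
*with equality if the rule attempts $e$ in state $S$.*

*Proof.* We first show by induction that $w_e$ is a nonincreasing step function with values in $[0,1]$. If this holds for the successors of $e$, then $a_e$ is a nonnegative nonincreasing step function. If $\gamma_e$ is finite, then $H_e(\gamma_e)=0<H_e(0)$, so $a_e<1$ somewhere in $[0,\gamma_e)$, and hence throughout $[\gamma_e,\infty)$. This completes the induction and proves the first sentence of the lemma.

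Let $P(x)=\prod_{f\in S\setminus\{e\}}w_f(x)$ and $\bar y=\min\{M,\gamma_e\}$. The right-hand side of the inequality exceeds the left-hand side by
$$d_e+\int_0^{\bar y}\big(a_e(x)-1\big)P(x)\,dx=\int_0^1H_e\big(y(s)\big)\,ds,$$
where $y(s)$ is the length of the initial interval $\{x\in[0,\bar y):P(x)>s\}$. This is nonnegative because $y(s)\le\gamma_e$. If the rule attempts $e$, then $\bar y=\gamma_e$ and $P=1$ on $[0,\gamma_e)$. In that case $y(s)=\gamma_e$ for all $s<1$, and the difference is zero. □

We use two special cases. For the *risk-averse rule*, take $\lambda>0$, $\eta\in(0,1)$, and $M=(1-\eta)/(\eta\lambda)$, and set $U=\eta(1+\lambda J)$. Then $U$ takes values in $[\eta,1]$, does not increase when $S$ is enlarged, and equals one when the rule retires. Moreover,
$$U(S)\le\exp(\lambda c_e)\Big[\eta\pi_e+\sum_Xp_e(X)U(S_{e,X})\Big], \tag{3}$$
with equality for the edge that the rule attempts. For that edge, it follows that
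$$U(S)\ge\eta\exp(\lambda c_e). \tag{4}$$

For the *risk-seeking rule*, take $\lambda=-1/t$ and $M=t$, and set $V=1-J/t$. Then $V\ge0$, with $V=0$ when the rule retires, and
$$V(S)\ge\exp(-c_e/t)\Big[\pi_e+\sum_Xp_e(X)V(S_{e,X})\Big],$$
with equality for the edge that the rule attempts. Let $C$ denote the amount spent. Iterating, we find that $V(S)$ is the maximum of $\mathbb E[\exp(-C/t);\text{hit}]$ over partial policies from $S$, and that the rule attains it. In particular, every partial policy from $S$ that never spends more than $t$ satisfies
$$\mathbb P(\text{hit})\le3V(S). \tag{5}$$

**3.2. A comparison lemma.** A *phased policy* is a deterministic partial policy whose run is divided into phases. At the start of a phase, it selects a *rate* $\lambda\ge0$, no larger than the previous rate. It also selects a *potential* $U$, which is a function from states to $[0,1]$ that does not increase when the state is enlarged. We impose two conditions.

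(i) If the policy attempts $e$ in state $S$, then for every $S'$ with $e\in S'\subseteq S$,
$$\exp(\lambda c_e)\sum_Xp_e(X)U(S'_{e,X})\le U(S').$$

(ii) A phase can be *completed* only in a state with $U(S)=1$, and a new phase begins only when the previous one is completed.

The risk-averse rule satisfies (i), because an edge that it attempts in $S$ is also the edge that it attempts in $S'$.

**Lemma 3.2.** *Let $\varphi$ be a phased policy, and let $t,\kappa>0$. Suppose that whenever a phase of rate $\lambda$ is completed in a state $S$, every partial policy from $S$ whose spending $C$ never exceeds $t$ satisfies*
$$\mathbb E[\exp(\lambda C);\text{miss}]\ge\kappa.$$
*Let $D$ be the event that $\varphi$ stops on completing a phase, has made no hit, and has either spent at least $t$ or reached the empty state. Then*
$$\kappa\,\mathbb P(D)\le\mathbb P(\psi\text{ misses})$$
*for every deterministic partial policy $\psi$ that starts from the same state and never spends more than $t$.*

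*Proof.* Let $B$ and $O$ be the sets of edges attempted by $\varphi$ and $\psi$, respectively, and let $F$ be the event that $\psi$ misses. Condition on a complete history of $\psi$ that belongs to $F$. This fixes $O$ and the outcomes on $O$. Along the run of $\varphi$, consider
$$\Psi=\mathbf 1\{\text{no hit so far}\}\cdot\exp\Big(\sum_e\lambda(e)c_e\Big)\cdot U(S\setminus O).$$
The sum is over the edges outside $O$ that $\varphi$ has attempted so far, $\lambda(e)$ is the rate in force when $e$ was attempted, and $U$ is the current potential.

Initially $\Psi\le1$. We claim that $\Psi$ is a supermartingale, and there are three kinds of step to check.

- If $\varphi$ attempts $e\notin O$, then the outcome has its original law, and no successor of $e$ lies in $O$. Condition (i), with $S'=S\setminus O$, applies.
- If $\varphi$ attempts $e\in O$, then the attempt is not a hit, and $S\setminus O$ can only grow. Hence $\Psi$ does not increase.
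- If a new phase begins, then $U(S\setminus O)\ge U(S)=1$ is replaced by a number that is at most one.

Let $\Lambda$ be the last rate used. On $D$, the final value of $\Psi$ is at least $\exp(\Lambda c(B\setminus O))$. Removing the conditioning, we obtain
$$\mathbb E\big[\mathbf 1_D\mathbf 1_F\exp\big(\Lambda c(B\setminus O)\big)\big]\le\mathbb P(F).$$
On $D$, either $c(B)\ge t\ge c(O)$ or $O\subseteq B$. In both cases $c(B\setminus O)\ge c(O\setminus B)$, so
$$\mathbb E\big[\mathbf 1_D\mathbf 1_F\exp\big(\Lambda c(O\setminus B)\big)\big]\le\mathbb P(F).$$
Now condition on a complete history of $\varphi$ that belongs to $D$. The residual of $\psi$ spends $c(O\setminus B)\le t$, and it misses exactly on $F$. By hypothesis, the conditional expectation of the last integrand is at least $\kappa$. □

**3.3. A fixed budget.** Let $\ell_0\ge1$ be the smallest power of two such that $2^{2\ell_0+1}\ge11\rho^{-m}$. For $t>0$, we define a phased policy, called the *descent with budget $t$*. Its phases are labeled $\ell=\ell_0,\ell_0/2,\dots,2,1$. Phase $\ell$ follows the risk-averse rule with
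$$\lambda=\ell\ln2/t,\qquad\eta=2^{-\ell-1},$$
and is completed when that rule retires. Unless it makes a hit, the descent stops in one of three ways:

(A) it completes phase $1$;

(B) it completes an earlier phase, having spent at least $t$ since the descent began;

(C) its next attempt would take its spending above $5t$.

**Lemma 3.3.** *From any state $S$, the descent with budget $t$ misses with probability at most $10\,\delta(S,t)$.*

*Proof.* Write $\delta=\delta(S,t)$, and let $\psi$ be a deterministic partial policy that attains it. Suppose that phase $\ell$ is completed in state $S'$. Iterating (3) along any partial policy from $S'$ with spending $C\le t$ gives
$$1=U(S')\le\mathbb E[\exp(\lambda C);\text{miss}]+\eta2^\ell.$$
Therefore,
$$\mathbb E[\exp(\lambda C);\text{miss}]\ge\tfrac12,\qquad\mathbb P(\text{miss})\ge2^{-\ell-1}. \tag{6}$$
By the first inequality and Lemma 3.2, (B) has probability at most $2\delta$. By the second inequality and (1),
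$$\mathbb P(\text{phase $\ell$ is completed without a hit})\le2^{\ell+1}\delta. \tag{7}$$
In particular, (A) has probability at most $4\delta$.

To bound (C), put $\bar\delta=\max\{\delta,\rho^m/11\}$. Phase $\ell$ is entered with probability at most $2^{2\ell+1}\bar\delta$. This follows from (7) if $\ell<\ell_0$, and from the choice of $\ell_0$ otherwise.

Condition on entering phase $\ell$, and let $C$ be the amount spent so far in this phase. By the equality in (3), the process
$$\mathbf 1\{\text{no hit so far}\}\exp(\lambda C)\,U(\text{current state})$$
is a supermartingale whose initial value is at most one. Suppose that (C) occurs in this phase, with $e$ as the next edge. Less than $t$ was spent before the phase began, so $C+c_e>4t$. By (4), the supermartingale is then at least $\eta2^{4\ell}=2^{3\ell-1}$. Consequently, (C) has probability at most
$$\sum_{\ell}2^{2\ell+1}\bar\delta\cdot2^{1-3\ell}=4\bar\delta\sum_\ell2^{-\ell}\le4\bar\delta.$$

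The descent thus misses with probability at most $10\bar\delta$. For any deterministic partial policy, the probability of a miss is either zero or at least $\rho^m$. If $\delta>0$, this gives $\bar\delta=\delta$. If $\delta=0$, then $10\bar\delta<\rho^m$, so the descent misses with probability zero. □

A risk-seeking phase brings the factor $10$ as close to one as we wish. For an integer $n\ge0$, let
$$K_n=20+12n,\qquad\varepsilon_n=20(2/3)^n.$$

**Lemma 3.4.** *From a state $S$, run the descent with budget $t$. If it misses, follow the risk-seeking rule with $\lambda=-1/t$, stopping before any attempt that would take the spending of this rule above $3nt$. The combined procedure misses with probability at most $(1+\varepsilon_n)\delta(S,t)$.*

*Proof.* Let $\delta$ and $\psi$ be as in the preceding proof, and let $R$ be the event that the descent misses. On $R$, let $\tau$ be the amount that the risk-seeking rule would spend, with no limit imposed, up to and including its hit. Set $\tau=\infty$ if it retires without a hit.

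For the analysis only, let $0=\sigma_0<\sigma_1<\cdots$ have independent exponential increments of mean $t$, independent of the outcomes. Put $G_i=\mathbb P(R,\ \tau>\sigma_i)$.

On the event $R\cap\{\tau>\sigma_i\}$, condition on $\sigma_i$ and on the history $h$ that consists of the descent and of the attempts that the rule finishes within a spending of $\sigma_i$. Since costs are known in advance, this reveals nothing about the other edges. The rule has spent at most $\sigma_i$ in $h$. Using (5) for the residual of $\psi$, we get
$$\mathbb P(\tau\le\sigma_{i+1}\mid h,\sigma_i)=\mathbb E\big[\exp\big(-(\tau-\sigma_i)/t\big)\mid h,\sigma_i\big]\ge V(S_h)\ge\tfrac13\mathbb P(\psi\text{ hits}\mid h,\sigma_i).$$
Taking expectations,
$$G_i-G_{i+1}\ge\tfrac13\mathbb P(R,\ \tau>\sigma_i,\ \psi\text{ hits})\ge\tfrac13(G_i-\delta).$$
Hence $G_n\le\delta+(2/3)^n\mathbb P(R)$.

Since $\mathbb E\exp(\sigma_n/2t)=2^n$, Markov's inequality gives
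$$\mathbb P(\sigma_n>3nt)\le\big(2\exp(-3/2)\big)^n\le(2/3)^n.$$
The combined procedure therefore misses with probability
$$\mathbb P(R,\ \tau>3nt)\le G_n+\mathbb P(R)\,\mathbb P(\sigma_n>3nt)\le\delta+2(2/3)^n\mathbb P(R).$$
Finally, $\mathbb P(R)\le10\delta$ by Lemma 3.3. □

**3.4. All utility functions.** The policy $\varphi_n$ works in rounds $i=0,1,\dots$, with budgets $t_i=2^ic_{\min}$. Round $i$ has two steps.

1. As long as the total spent since the start of the search, plus the cost of all available edges, is at most $t_i$, attempt the first available edge in a fixed order.
2. Run the procedure of Lemma 3.4 with budget $t_i$.

The search ends at the latest in the first round with $t_i\ge c(E)$.

**Theorem 3.1.** *In the model of §2, for every integer $n\ge0$, every policy $\psi$, and every $t\ge0$,*
$$\mathbb P(T_{\varphi_n}>K_nt)\le(1+\varepsilon_n)\,\mathbb P(T_\psi>t). \tag{8}$$
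*Consequently, for every nondecreasing $g:[0,\infty)\to[0,\infty)$,*
$$\mathbb E\,g(T_{\varphi_n}/K_n)\le(1+\varepsilon_n)\,\mathbb E\,g(T_\psi). \tag{9}$$
*For every nondecreasing concave utility function $u$,*
$$\mathbb E\,u(-T_{\varphi_{11}}/200)\ge\mathbb E\,u(-T_\psi). \tag{10}$$

*Proof.* Step 1 of round $i$ never takes the total spending above $t_i$, and Step 2 spends at most $(5+3n)t_i$. By induction, the total spending at the end of round $i$ is at most $2(5+3n)t_i=K_nt_i/2$.

Let $h$ be a history at the end of Step 1 of round $i$, with the search still in progress. The cost of $h$ plus $c(S_h)$ exceeds $t_i$, so $h$ excludes $Z_{t_i}$. By (2) and (1),
$$\mathbb P(T_\psi>t_i\mid h)=\mathbb P(\psi^{t_i}\text{ misses}\mid h)\ge\delta(S_h,t_i).$$
By Lemma 3.4, the conditional probability that the search continues past round $i$ is at most $(1+\varepsilon_n)\delta(S_h,t_i)$. Averaging over $h$,
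$$\mathbb P(T_{\varphi_n}>K_nt_i/2)\le(1+\varepsilon_n)\,\mathbb P(T_\psi>t_i).$$
If $t\ge c_{\min}$, choose $i$ with $t\le t_i<2t$ to obtain (8). If $t<c_{\min}$, then $\mathbb P(T_\psi>t)=1$, and (8) is trivial.

By taking limits, (8) also holds with weak inequalities inside both probabilities. Each set $\{x:g(x)>y\}$ is a half-line or is empty, so integration over $y\ge0$ gives (9).

For (10), note that $g(x)=u(0)-u(-x)$ is nondecreasing and convex, with $g(0)=0$. Hence $g(x/(1+\varepsilon_n))\le g(x)/(1+\varepsilon_n)$. Apply (9) to the function $x\mapsto g(x/(1+\varepsilon_n))$, and use $K_{11}(1+\varepsilon_{11})<200$. □

**3.5. A single priority order.** When the trees are small relative to the whole search, one order suffices, and the loss becomes additive. Starting from the leaves, define, for $\lambda\ge0$,
$$b_e(\lambda)=\exp(\lambda c_e)\sum_Xp_e(X)\prod_{f\in X}W_f(\lambda),\qquad W_e(\lambda)=\min\{1,b_e(\lambda)\}.$$
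By induction, $b_e$ is continuous, satisfies $b_e(0)\le1$, and is either identically zero or positive, strictly increasing, and unbounded. The *index* $\lambda_e$ is $\infty$ in the first case, and is the solution of $b_e(\lambda)=1$ in the second.

The defining equation is of the type used for Lundberg exponents and for the riskiness index of Aumann and Serrano [2]. The phases below follow Weber's idea of a prevailing charge [14]. For edges without successors, the bound is the familiar one for the greedy knapsack solution with one extra item [5].

Let $\varphi^*$ be the priority policy that prefers larger indices. Ties are broken first by a fixed numbering of the trees, and then in any fixed way. The *block* of $e$ consists of $e$ and of every successor $f$ such that all edges on the path from $e$ to $f$, other than $e$, have an index that is infinite or exceeds $\lambda_e$. Let $\Delta$ be the largest total cost of a block. It is at most the largest total cost of a tree.

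**Theorem 3.2.** *In the model of §2, for every policy $\psi$ and every $t$,*
$$\mathbb P(T_{\varphi^*}>t+\Delta)\le\mathbb P(T_\psi>t).$$
*Equivalently, $\mathbb E\,u(\Delta-T_{\varphi^*})\ge\mathbb E\,u(-T_\psi)$ for every nondecreasing utility function $u$.*

*Proof.* We may assume that $t>0$. An edge of infinite index either hits or releases another edge of infinite index, with probability one. If some stem has infinite index, then $\varphi^*$ stays in the block of the first such stem until it hits. In that case $T_{\varphi^*}\le\Delta$, and we are done.

Otherwise, divide the run of $\varphi^*$ into phases. A phase begins with the attempt of the first available edge $e$, has rate $\lambda=\lambda_e$, and continues as long as some available edge has an index greater than $\lambda$. Its potential is
$$U(S)=\prod_{f\in S}W_f(\lambda).$$
The rates are finite and nonincreasing. Every edge attempted in the phase lies in the block of $e$, so the phase costs at most $\Delta$.

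Every edge $f$ attempted in the phase has $\lambda_f\ge\lambda$. Thus $W_f(\lambda)=b_f(\lambda)$, and condition (i) holds with equality. At the end of the phase, every available edge has $\lambda_f\le\lambda$. Thus $U(S)=1$, and (ii) holds.

For an arbitrary $f\in S$, the inequality $W_f\le b_f$ gives
$$U(S)\le\exp(\lambda c_f)\sum_Xp_f(X)U(S_{f,X}).$$
Iterating this inequality verifies the hypothesis of Lemma 3.2 with $\kappa=1$.

Stop $\varphi^*$ when it first completes a phase with a total spending of at least $t$, or with an empty state. The stopped policy spends less than $t+\Delta$, and it misses exactly on the event $D$ of Lemma 3.2. We have $Z_t\subseteq D$ and $\{T_{\varphi^*}>t+\Delta\}\subseteq D\setminus Z_t$. Lemma 3.2 and (2) now give
$$\mathbb P(T_{\varphi^*}>t+\Delta)\le\mathbb P(D)-\mathbb P(Z_t)\le\mathbb P(\psi^t\text{ misses})-\mathbb P(Z_t)=\mathbb P(T_\psi>t).\qquad\square$$

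**3.6. Limits of the results.** In the following examples, an edge of *type* $(c,\pi)$ has cost $c$ and hit probability $\pi$. Edges have no successors unless we say otherwise. Given $K,Q\ge1$, call a policy *$(K,Q)$-universal* if its cost $T$ satisfies $\mathbb P(T>Kt)\le Q\,\mathbb P(T_\psi>t)$ for all $t$ and $\psi$.

(a) *The factor $K$ cannot be less than $3/2$, for any $Q$.* Take edges of types $(1,1-a)$ and $(3/2,1)$, with $0<a<1/Q$. If $K<3/2$, the condition at $t=3/2$ forces the policy to begin with the second edge, almost surely. It then violates the condition at $t=1$.

(b) *For any $K$ and $Q$, there is a forest in which no priority policy is $(K,Q)$-universal.* Choose integers $z>2K$ and $j\ge2K(z+2)$, and let $a=1/(4Q)$. A stem $e_0$ of type $(1,0)$ has $j$ immediate successors of type $(1,1-a)$. It releases all of them with probability $a$, and otherwise releases one, chosen uniformly. A second stem $e_1$ has type $(z,1)$.

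The policy $\psi$ that attempts $e_0$, one successor, and then $e_1$ satisfies $\mathbb P(T_\psi>2)=a$ and $\mathbb P(T_\psi>z+2)=0$. If a priority policy ranks $e_0$ and more than $j/2$ successors above $e_1$, it spends more than $K(z+2)$ with positive probability. Any other priority policy attempts $e_1$, and so spends more than $2K$, with probability at least $(1-a)/2>Qa$.

(c) *The term $\Delta$ cannot be replaced by a smaller multiple of $\Delta$, for deterministic policies.* Take $z$ edges of type $(1/z,1/2)$ and one of type $(1,1)$, so that $\Delta=1$. A deterministic policy attempts some number $j$ of cheap edges before the expensive one, and spends $1+j/z$ with probability $2^{-j}$. If $j<z$, another policy has $\mathbb P(T_\psi>(j+1)/z)\le2^{-j-1}$, so the additive term is at least $1-1/z$. If $j=z$, comparison at $t=1$ shows that it is at least one.

(d) *The optimal order for linear utility does not satisfy Theorem 3.2.* Take $3z$ edges of type $(1,1/2)$ and $3z$ of type $(2,7/8)$, so that $\Delta=2$. Expected cost is minimized by starting with the first type, which needs a spending of $3z$ to reduce the probability of a miss to $8^{-z}$. The second type needs only $2z$.

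**4. Indices and computation.** We count arithmetic operations, comparisons, exponentials, and logarithms of real numbers at unit cost. The size of the input is
$$L=m+\sum_e\sum_{X:\,p_e(X)>0}(1+|X|).$$

(a) For a given $\lambda$, all of the numbers $\gamma_e$ can be found in $O(mL)$ operations. The step function $w_e$ can jump only at $\gamma_e$ and at the numbers $\gamma_f$ of its successors. Keep the numbers found so far in a sorted list. To process $e$, evaluate $a_e$ on each of the at most $m$ resulting intervals, and scan the piecewise linear function $H_e$ for its first zero. Choo et al. [4] use such piecewise linear functions to compute the indices of discounted branching bandits.

(b) The policy $\varphi_n$ has $O(\log(2c(E)/c_{\min}))$ rounds, and each round uses $O(\log(2+m\log(1/\rho)))$ priority orders. All of these orders can be computed in advance by (a). They depend neither on $n$ nor on the utility function.

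(c) The case $\lambda=0$ recovers the theorem of [13] for the instances described in §2.1. Take $M$ larger than every finite $\gamma_e$. Lemma 3.1 shows that the rule minimizes $\mathbb E\,C+M\,\mathbb P(\text{miss})$. Here $\gamma_e=\infty$ exactly when no hit can be reached through $e$. Such edges are best postponed until nothing else is available, and all policies that do so incur the same expected cost on them. All policies also have the same probability of a miss. Ordering the edges by increasing $\gamma_e$ therefore minimizes expected total cost. In particular, the exponential running time that was suspected in [13, §4] to be unavoidable does not arise for these instances.

(d) The indices $\lambda_e$ of §3.5 need not be computed exactly. Fix $0<\varepsilon\le1$ and work from the leaves. The cases $\lambda_e=0$ and $\lambda_e=\infty$ are recognized from $b_e(0)$. Otherwise, use bisection to find $\hat\lambda$ with
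$$-\varepsilon\hat\lambda c_e\le\ln b_e(\hat\lambda)\le0,$$
and raise $c_e$ by a factor of at most $1+\varepsilon$ so that $\hat\lambda$ becomes the exact index. The slope of $\ln b_e$ lies between $c_e$ and $2c(E)$, so $O(\log(2c(E)/(\varepsilon c_{\min})))$ bisection steps suffice. By Theorem 3.2, the resulting priority policy satisfies
$$\mathbb P\big(T>(1+\varepsilon)t+\Delta'\big)\le\mathbb P(T_\psi>t),$$
where $\Delta'$ is the largest block cost in the perturbed instance.

We do not know whether (8) can be achieved in polynomial time with a constant $K$ and with $\varepsilon=0$.

**5. Extensions.** We first let the search require more than one success. Suppose that an attempt at $e$ produces a pair $(v,X)$ from a given distribution with finite support, where $v$ is a nonnegative integer *yield* and $X\subseteq A(e)$ is the set released. Costs remain known and positive, and different edges remain independent. The search ends when the total yield reaches a *quota* $k\ge1$, or when the state is empty. The model of §2 is the case $k=1$.

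For expected cost, an index policy is optimal when each alternative is a Markov chain that supplies a single unit [9]. Jiang et al. [10] give a constant-factor approximation when random yields are located in a deterministic metric space. Here the forest itself is random, and one edge can lead to many units. The idea of holding the scale of the yields fixed during a phase is taken from [10].

**Theorem 5.1.** *In the quota model, for every $k\ge1$ and $\nu\ge1$, there is a deterministic policy $\varphi$ such that*
$$(\mathbb E\,T_\varphi^\nu)^{1/\nu}\le6192\,(\mathbb E\,T_\psi^\nu)^{1/\nu}$$
*for every policy $\psi$. It uses $O(\log(2k)\log(2c(E)/c_{\min}))$ priority orders on any run, each found as in §4(a).*

*Proof.* A *miss* now means a failure to reach the quota. We first give a procedure for a budget $t$, starting from any state and any remaining quota. Let $\psi$ minimize the probability of a miss from there while spending at most $t$, and let $\delta$ be this probability. Put
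$$\ell=\nu+2,\qquad\lambda=\ell\ln2/t,\qquad\eta=2^{-\ell-1},\qquad q=2^{-\ell-2}.$$

Consider a phase that begins with remaining quota $r$. Let $\theta=2(\ell+2)/r$, so that $2^{-\theta r/2}=q$. Form an auxiliary instance of the model of §2, in which an attempt with yield $v$ is a hit with probability $1-2^{-\theta v}$. The phase follows the risk-averse rule for this instance, ignoring auxiliary hits, and is completed when the rule retires. Unless it reaches the quota, the procedure stops in one of three ways:

(A) it completes a phase whose yield is at most $r/2$;

(B) it completes any other phase, having spent at least $6t$ in total;

(C) its next attempt would take its spending above $12t$.

The remaining quota falls by more than half between phases. Hence there are at most $1+\log_2k$ phases, and $\theta$ increases from one to the next.

Suppose that the procedure stops through (A) or (B), with history $h$, and let $r$ and $\theta$ refer to its last phase. Let $Y'$ be the yield of $\psi$ on edges outside $h$, and let $Y$ be the yield of the procedure on edges that $\psi$ does not attempt. Inequality (3) holds at every step, so (6) also applies to policies that observe yields. It gives $\mathbb E[2^{-\theta Y'}\mid h]\ge2q$, and therefore
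$$\mathbb P(Y'<r/2\mid h)\ge q.$$
In case (A), the event $Y'<r/2$ implies that $\psi$ misses. In case (B), it does so provided that $Y\ge r/2$, because $\psi$ then collects less than the procedure.

To bound the exception, condition on the history of $\psi$ and consider the process $\Psi$ in the proof of Lemma 3.2. Replace its indicator by the product of $2^{-\theta(e)v_e}$ over the attempted edges $e\notin O$, where $v_e$ is the yield of $e$ and $\theta(e)$ is the parameter then in force. The same three checks show that this is a supermartingale. If (B) occurs and $Y<r/2$, then at least $5t$ has been spent outside $O$, and the final value is at least $2^{5\ell}q$. This event therefore has probability at most $2^{2-4\ell}$. We conclude that
$$\mathbb P(\text{A or B})\le(\delta+2^{2-4\ell})/q\le2^{\ell+2}\delta+2^{-\ell}.$$

For (C), start at the first moment when the next attempt would bring the spending to at least $6t$. No new phase begins after this moment. Let $C$ and $Y''$ be the spending and yield from then on. The process $\exp(\lambda C)2^{-\theta Y''}U(S)$ is a supermartingale whose initial value is at most one. If (C) occurs with next edge $e$, then $C+c_e>6t$ and $Y''<r$. By (4), the supermartingale is then at least $2^{6\ell}q^2\eta=2^{3\ell-5}$. Since $\ell\ge3$, we have $\mathbb P(\text{C})\le2^{-\ell}$.

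Altogether, the procedure misses with probability at most
$$2^{\nu+4}\delta+2^{-\nu-1}.$$

Use it in Step 2 of the rounds of §3.4. The spending by the end of round $i$ is at most $24t_i$. Let $\alpha_i$ be the probability that the search continues past round $i$, with $\alpha_{-1}=1$, and now let $\psi$ be any policy. Observations (1) and (2) carry over, with $Z_t$ requiring that the reachable edges yield less than $k$ and cost at most $t$. As in the proof of Theorem 3.1, we obtain
$$\alpha_i\le2^{\nu+4}\,\mathbb P(T_\psi>t_i)+2^{-\nu-1}\alpha_{i-1}.$$
The finite sum $\Sigma=\sum_{i\ge0}t_i^\nu\alpha_{i-1}$ therefore satisfies
$$\Sigma=t_0^\nu+2^\nu\sum_{i\ge0}t_i^\nu\alpha_i\le t_0^\nu+2^{2\nu+4}\sum_{i\ge0}t_i^\nu\,\mathbb P(T_\psi>t_i)+\Sigma/2.$$
Since $t_0\le T_\psi$ and $\sum_{i:\,t_i<T_\psi}t_i^\nu\le2T_\psi^\nu$, it follows that
$$\Sigma\le(2+2^{2\nu+6})\,\mathbb E\,T_\psi^\nu\le258^\nu\,\mathbb E\,T_\psi^\nu.$$
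Finally, $\mathbb E\,T_\varphi^\nu\le24^\nu\Sigma$, and $24\cdot258=6192$. □

We now return to a single hit and allow random costs. Suppose that $c_e$ takes finitely many values in $(0,\bar c]$, may depend on the outcome at $e$, and is learned only after the attempt. Theorem 3.2 then holds with $\Delta+\bar c$ in place of $\Delta$, where blocks are measured with their largest possible costs.

To see this, move $\exp(\lambda c_e)$ inside the expectation over the outcome, both in $b_e$ and in condition (i). The proof of Lemma 3.2 is unchanged. Stop $\psi$ just after its spending first exceeds $t$. It then spends at most $t+\bar c$, and a miss outside $Z_t$ still implies $T_\psi>t$. The rest of the proof of Theorem 3.2 applies with budget $t+\bar c$.

Theorem 3.1, in contrast, needs known costs. Take two edges that always hit. One costs $z>K$. The other costs $1$ with probability $1-a$ and $z^2$ otherwise, where $0<a<1/Q$. A $(K,Q)$-universal policy must begin with the first edge to meet the condition at $t=z$, and it then violates the condition at $t=1$.
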